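# Uniform accuracy and collapse of the regularized particle filter for a Gaussian mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the regularized particle filter with a fixed number $N$ of particles over an unlimited number $n$ of observations. The model is the stationary linear Gaussian one. The kernel covariance is $\alpha$ times the particle covariance, and particles are redrawn independently whenever the effective sample size falls below a fixed fraction of $N$. Suppose that $\alpha\to0$ slowly: $\alpha\ge(\log\log N)^{-1/2}$ in any dimension, or $\alpha\ge(\log N)^{-\gamma}$ with $\gamma<1/6$ in dimension one. We prove that the expected total variation distance to the posterior tends to zero as $N\to\infty$, uniformly in $n$. Moreover, for each large $N$, the filter converges at the optimal rate $n^{-1/2}$ outside an event of small probability. In contrast, in dimension one, if $N$ is large and $\alpha\le c/\log N$, the particles converge almost surely to a wrong value. This range contains the textbook bandwidth.

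## 1 Introduction

Particle filters approximate a sequence of posterior distributions at a cost per observation which does not grow with time. They are notoriously fragile when the unknown is a static parameter, because nothing replaces the particles lost through resampling [8]. The regularized particle filter (RPF) [10, 13] addresses this by redrawing the particles from a kernel density estimate. The purpose of this paper is to establish what the RPF does when the number $N$ of particles is fixed and observations keep arriving.

Carmier, Kyrgyzov and Cournède [1] studied this question for a static state observed in Gaussian noise. They found that resampling at every step makes the error saturate. They also argued (their Theorem 3) that the optimal rate $n^{-1/2}$ is recovered by resampling only when the effective sample size (ESS) falls below a threshold. Their analysis keeps the dependence of the bandwidth on $N$ but discards the Monte Carlo error. Over an unlimited horizon, however, every rare sampling accident eventually happens, and what matters is whether the filter recovers.

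We keep their model and restore the Monte Carlo error. The answer depends on the ratio $\alpha$ between the kernel covariance and the particle covariance.

- If $\alpha$ is small but at least $(\log\log N)^{-1/2}$, then for large $N$ the filter approximates the posterior in total variation uniformly in time. With high probability it also converges at the optimal rate with $N$ fixed. In dimension one, $\alpha\ge(\log N)^{-\gamma}$ with $\gamma<1/6$ suffices (Theorem 1).
- In dimension one, if $N$ is large and $\alpha\le c/\log N$, the filter almost surely freezes at a wrong value (Theorem 2). This covers the usual choice $\alpha\asymp N^{-2/5}$, so the conclusion of [1] does not survive at finite $N$ for the bandwidth used there.

In dimension one, the bandwidth needed for long-run accuracy thus lies between two powers of $\log N$, far above the one which is optimal for density estimation.

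Time-uniform bounds for particle filters usually rest on stability assumptions [4, 11], or on a minorization of the transitions as in the recent theory of Del Moral and Gerber [5]. A static state has no such mixing. The move steps of Chopin [3] avoid the difficulty by revisiting past data. Among particle methods which do not, the closest result is that of Gerber and Heine [6]. For general regular models, they construct a scheme which converges at rate $n^{-1/2}$, up to a logarithm, with $N$ fixed, but which does not aim to approximate the posterior. Chen, Gerber, Andrieu and Douc [2] prove consistency for filters with vanishing artificial dynamics. Their Monte Carlo error is $C_n/\sqrt N$, and the boundedness of $C_n$ is left as a conjecture. Lee, Choi, Kim and Chae [9] obtain a one-pass Bernstein–von Mises theorem for a deterministic recursion based on gradients and Hessians. Our model is much narrower than theirs, but we treat the unmodified RPF, and we know of no earlier time-uniform guarantee for it with a static state.

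The central observation is that the variance inflation caused by the kernel, which shrinkage [12, 18] is designed to cancel, also repairs the filter. It drives an arbitrary particle cloud back to a Gaussian shape, as long as the ESS does not fall far below its threshold. We combine this with drift conditions, in the spirit of the analysis of evolution strategies [16]. Section 2 defines the algorithm and the problem. Section 3 contains the results and their proofs. Section 4 discusses what remains open, and two appendices collect technical estimates.

## 2 Sequential Monte Carlo methods

We observe independent $y_n\sim\mathcal N(x_\star,R)$ in $\mathbb R^d$, where $x_\star$ is fixed and unknown. The prior is $\pi_0=\mathcal N(m_0,P_0^{-1})$, and $\pi_n$ is the posterior given $y_1,\dots,y_n$.

### 2.1 Regularized particle filter

Fix $N$, a resampling ratio $\rho\in(0,1)$ and a bandwidth factor $\alpha\in(0,1)$. The filter proceeds in *stages* $k=0,1,\dots$, starting from $n_0=0$ and $f_0=\pi_0$.

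At time $n_k$, it draws $X_k^1,\dots,X_k^N$ independently from $f_k$. At times $n>n_k$, particle $i$ carries a normalized weight $w_n^i$ proportional to its likelihood for $y_{n_k+1},\dots,y_n$. The output is
$$p_n^N=\sum_i w_n^i\,\mathcal N(X_k^i,\alpha\Sigma_n^N),$$
where $\Sigma_n^N$ is the weighted covariance of the particles. The stage ends at the first time $n_{k+1}$ at which
$$\mathrm{ESS}_n=1\Big/\sum_i(w_n^i)^2<\rho N ,$$
and then $f_{k+1}=p^N_{n_{k+1}}$. For large $N$, every stage is almost surely finite (Appendix B). Each new particle is thus a *parent*, drawn according to the weights, plus a Gaussian *jitter*. The textbook choice [1, 13] is $\alpha=(4/(N(d+2)))^{2/(d+4)}$.

We use the following notation.

- $\mu_k$ is the empirical measure of the particles.
- $\nu_k=G_k\mu_k$ is the weighted measure at the end of the stage, so that $\mu_k(G_k)=1$ and the final ESS is $N/\mu_k(G_k^2)$. Its covariance is $\Sigma_k$.
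- $m_k$ and $P_k^{-1}$ are the mean and covariance of $f_k$, and $\mathcal N_k=\mathcal N(m_k,P_k^{-1})$.
- $H_k=\alpha\Sigma_{k-1}$ is the covariance of the components of $f_k$, with $H_0=P_0^{-1}$. Thus $H_k\preceq P_k^{-1}\preceq(2/\alpha)H_k$.
- $a_k=n_{k+1}-n_k$ is the length of the stage.
- $\mathcal F_k$ and $\mathcal F_k^+$ are the information available just before and just after the particles of stage $k$ are drawn.

A stage is *$\rho_1$-regular* if its final ESS is at least $\rho_1N$, and *regular* if it is $\rho/2$-regular.

### 2.2 Problem statement

Following [1], we measure the error by
$$\mathrm{RMSE}_n^2=\int|x-x_\star|^2\,p_n^N(dx).$$
We ask whether $\mathrm{RMSE}_n$ is of order $n^{-1/2}$ for fixed $N$, and whether $\|p_n^N-\pi_n\|_{\rm TV}$ can be made small for all $n$ with one value of $N$.

The algorithm is affine equivariant, so we take $x_\star=0$ and $R=I$. We write $Y_n=y_1+\dots+y_n$, $L=\log N$, and $|u|_S^2=u^TS^{-1}u$. Powers of $L$ are rounded up when they count stages. The constants $c,C$ may change from line to line. They depend on $d$ and $\rho$, and on $\gamma$ and $\rho_1$ where these appear.

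We also use the distance
$$\|\mu-\nu\|_c=\sup\{|\mu(K)-\nu(K)|:K\text{ convex}\}.$$
Convolution with a probability measure does not increase it. Multiplication by a log-concave function bounded by $M$ increases it by at most a factor $M$, since the superlevel sets of such a function are convex.

## 3 Theoretical results in the linear Gaussian case

In Sections 3.1 to 3.4, we let $N\to\infty$ and $\alpha\to0$ subject to
$$\alpha\ge(\log\log N)^{-1/2},\qquad\text{or}\qquad d=1\ \text{ and }\ \alpha\ge L^{-\gamma}\ \text{ for a fixed }\gamma\in(0,1/6).\tag{1}$$

### 3.1 Kalman filter framework

A batch of $a$ observations with sum $b$ multiplies the weights by $G(x)\propto\exp(b\cdot x-a|x|^2/2)$. It turns $\mathcal N=\mathcal N(m,P^{-1})$ into
$$\mathcal N^+=\mathcal N\big((P+aI)^{-1}(Pm+b),\,(P+aI)^{-1}\big).$$
In coordinates where $\mathcal N$ is standard, the linear and quadratic coefficients of $\log G$ are given by $P^{-1/2}(b-am)$ and $aP^{-1}$. With $q=\lambda_{\min}(P)$, we measure their size by
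$$\tau=a/q+|P^{-1/2}(b-am)|.$$

We say that $\mu$ is *$(\epsilon,\ell)$-close* to $\mathcal N(m,S)$ if their integrals differ by at most $\epsilon$ on every log-concave $\varphi$ satisfying $\varphi(x)\le e^{\ell(1+|x-m|_S)}$. Put $\ell_N=(\log L)^{1/4}$. Stage $k$ is *Gaussian* if $\mu_k$ is $(1/L,\ell_N)$-close to $\mathcal N_k$. This event belongs to $\mathcal F_k^+$.

**Lemma 1.** *Let $\mu$ be $(\epsilon,\ell)$-close to $\mathcal N$, with $\epsilon\to0$ and $\ell\to\infty$, and put $e(\mu)=\mu(G)^2/\mu(G^2)$.*

*(a) If $e(\mu)\ge\rho_1$, then $\tau\le C(\rho_1)$.*

*(b) If $\tau$ is bounded, then $e(\mu)=e(\mathcal N)+O(\epsilon)$. Moreover $G\mu/\mu(G)$ is within $O(\epsilon)$ of $\mathcal N^+$, both in $\|\cdot\|_c$ and in standardized mean and covariance.*

*Proof.* Normalize $\mu(G)=1$. The Cauchy–Schwarz and Markov inequalities give
$$\mu(G\ge1/2)\ge\rho_1/4,\qquad\mu(G>8/\rho_1)\le\rho_1/8.\tag{2}$$
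Both sets are convex, so $|\log G|\le C$ on a set of $\mathcal N$-measure at least $\rho_1/10$. A quadratic polynomial which is bounded on a set of given standard Gaussian measure has bounded coefficients. This follows from compactness, because nonzero polynomials vanish only on null sets. This proves (a).

For (b), normalize $G(m)=1$ and test against $G$, $G^2$, $G1_K$ with $K$ convex, and $G(x)(v\cdot(x-m))_+^j$ for $j=1,2$. All are log-concave. ∎

The quantity $e(\mathcal N)$ is a positive continuous function of the standardized coefficients, equal to $1$ at the origin. We obtain three facts about Gaussian stages, where $q_k=\lambda_{\min}(P_k)$.

**(G1)** Before the last observation of the stage, $\tau\le C$. Hence $a_k\le Cq_k+1$. At the end of the stage, $\tau\ge c$.

**(G2)** An observation $y$ changes the coefficients by at most $1/q_k+|y-m_k|/\sqrt{q_k}$. If this quantity is bounded for the last observation, the stage is $\rho_1$-regular for some $\rho_1>0$ depending on the bound. If it is small enough, the stage is regular.

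**(G3)** Fix $J$ and $\rho_1$, and suppose that stages $k,\dots,k+J$ are Gaussian and $\rho_1$-regular. Throughout these stages, $p_n^N$ is within $o(1)$ in total variation of the Bayes update of $\mathcal N_k$ by $y_{n_k+1},\dots,y_n$. So is $\mathcal N_l$ at each resampling time $n=n_l$.

To check (G3), note that each stage performs an update with bounded $\tau$, followed by an inflation of the covariance by $1+\alpha$. The statement on $\mathcal N_l$ follows by induction. Convolving with the kernel turns the bound $O(1/L)$ in $\|\cdot\|_c$ into a uniform bound $O(\alpha^{-d/2}/L)=o(1)$ on standardized densities. Scheffé's lemma then gives the statement on $p_n^N$.

### 3.2 Return to the Gaussian shape

The next result makes no assumption on the cloud at stage $j$, and does not use the law of the observations.

**Proposition 1.** *Fix $\rho_1>0$ and a stopping stage $j$. With conditional probability at least $1-N^{-1/2}$ given $\mathcal F_j$, the following holds for all $k\in[j+L^2,j+N^{1/4}]$: if stages $j,\dots,k-1$ are $\rho_1$-regular, then stage $k$ is Gaussian. For $j=0$, the same holds for all $k\in[0,N^{1/4}]$.*

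*Proof.* We work on the event that the sampling estimates (S1)–(S4) of Lemma 5 hold at all stages concerned. We stop at the first stage which is not $\rho_1$-regular. Let $D_k$ be the diameter of the particles of stage $k$ for $|\cdot|_{H_k}$.

*Step 1: comparison with a mixture.* Open a window at some stage $i$, and set
$$S_i=H_i,\qquad S_k^+=(S_k^{-1}+a_kI)^{-1},\qquad S_{k+1}=S_k^++H_{k+1}.$$
Reweighting by $G_k$ and convolving with the kernel turn a Gaussian mixture with common covariance $S_k$ into one with covariance $S_k^+$, and then $S_{k+1}$.

Suppose that $\mu_k$ is within $\delta_k\ge N^{-c}$ of such a mixture in $\|\cdot\|_c$. By (S1), this holds at $k=i$ with $\delta_i=N^{-c}$. By Lemma 6, $\nu_k$ is within $\delta_k'$ of a mixture with covariance $S_k^+$, and we can take $\delta_{k+1}=\delta'_k+N^{-c}$. Two choices are available:
$$\delta_k'=CL\sqrt{\delta_k},\qquad\text{or}\qquad\delta_k'=CLM\delta_k\ \text{ if }G_k<M\le N\text{ on the particles}.\tag{3}$$
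The first uses $M=\delta_k^{-1/2}$ and $\mu_k(G_k1_{G_k\ge M})\le1/(\rho_1M)$.

Among slabs of given direction and width, the centered one has the largest Gaussian measure. Hence, for all $u$, $t$ and $z$,
$$\nu_k(|u\cdot x-z|>t)\ge\mathbb P\big(|\mathcal N(0,u^TS_k^+u)|>t\big)-2\delta_k' .$$
If $\delta_k'\le10^{-3}$, integrating up to ten standard deviations gives $\Sigma_k\succeq S_k^+/2$. Therefore
$$S_{k+1}\succeq(1+\alpha/2)S_k^+,\qquad H_{k+1}\preceq S_{k+1}\preceq(3/\alpha)H_{k+1}.\tag{4}$$

*Step 2: evolution of the diameter.* Suppose that (4) has held since stage $i$. Let $\Delta_k$ be the diameter for $|\cdot|_{S_k}$, so that $\Delta_k\le D_k\le2\alpha^{-1/2}\Delta_k$.

By (S1) and Chebyshev's inequality, some particle lies within $H_k$-distance $C\alpha^{-1/2}$ of $m_k$. Lemma 7 then gives
$$\log G_k\le C(\alpha^{-1/2}+D_k)\quad\text{on the convex hull of the particles}.\tag{5}$$
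Two parents $x,x'$ have $G_k\ge N^{-2}$ by (S3). Hence
$$a_k|x-x'|^2=8\log G_k\Big(\frac{x+x'}2\Big)-4\log G_k(x)-4\log G_k(x')\le C(L+\alpha^{-1/2}\Delta_k).$$
It follows that $|x-x'|_{S_k^+}\le\Delta_k+C\sqrt L$. By (4) and (S2),
$$\Delta_{k+1}\le(1+\alpha/2)^{-1/2}\Delta_k+C\sqrt L .$$
Iterating,
$$D_k\le2\alpha^{-1/2}(1+\alpha/2)^{-(k-i)/2}D_i+C\alpha^{-3/2}\sqrt L.\tag{6}$$
The bounds (5) and (6) also hold for a subpopulation closed under taking parents, provided that at each stage it contains a particle within distance $C\alpha^{-1/2}$ of $m_k$.

*Step 3: the diameter contracts.* Let $K=\lceil8\alpha^{-1}\log(1/\alpha)\rceil$. We claim that there is a stopping stage $l\in(i,i+K]$ such that (6) holds for $i\le k<l$ and
$$D_l\le D_i/2+C\alpha^{-3/2}\sqrt L.\tag{7}$$

Suppose first that $\alpha\ge(\log\log N)^{-1/2}$. Then $2^K\le\sqrt L$, and the first choice in (3) gives $\delta_k'\le CL^2\exp(-cL2^{-K})\to0$ throughout the window. So (4) holds, and (6) gives (7) with $l=i+K$.

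Suppose now that $d=1$ and $\alpha\ge L^{-\gamma}$. Let $l$ be the first stage with $H_l\ge4H_i$, or $i+K$ if there is none by then. If $H_l\ge4H_i$, summing the jitters gives $D_l\le D_i/2+CK\sqrt L$, which implies (7). It remains to prove (4) for as long as $H_{i+1},\dots,H_{k+1}<4H_i$. In this paragraph and the next, distances are in units of $\sqrt{H_i}$.

Call a particle of stage $i$ *near* if its parent lies within $L^{3/4}$ of $m_i$, and *far* otherwise. Descendants inherit the label. By Chebyshev's inequality, $\nu_k$ puts most of its mass within $C\alpha^{-1/2}$ of $m_{k+1}$. By (S1), Chebyshev and Cauchy–Schwarz, it also puts most of its mass within $C\alpha^{-1/2}$ of $m_k$. So the mean moves by at most $CK\alpha^{-1/2}$ during the window, while a lineage moves by at most $CK\sqrt L$. Both quantities are $o(L^{3/4})$. Far particles therefore stay at distance at least $L^{3/4}/2$ from $m_k$ and $m_{k+1}$, and their $\nu_k$-mass is $O(\alpha^{-1}L^{-3/2})=o(1)$.

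Apply Steps 1 and 2 inductively to the near particles, whose initial diameter is at most $3L^{3/4}$. By (5) and (6), they satisfy $\log G_k\le C\alpha^{-1/2}L^{3/4}$. Since $\gamma<1/6$, we have $K\alpha^{-1/2}L^{3/4}=o(L)$. The second choice in (3) therefore keeps the near part of $\nu_k$ within $N^{-c/2}$ of a mixture. Adding the far mass, $\nu_k$ is within $o(1)$ of that mixture, and (4) follows. This proves the claim.

We have $D_j\le N^2$ by (S4). Chaining $O(L)$ windows, after $O(KL)$ stages all diameters satisfy
$$D_k\le D_*:=C\alpha^{-2}\sqrt L .$$
For $j=0$ this holds from the start, since $D_0\le8\sqrt L$.

*Step 4: the mixture merges.* Let $K'=\lceil20\alpha^{-1}\log L\rceil$. Consider a window $[i,k]$ of length $K'$ on which all diameters are at most $D_*$. The $H_i$-ball of radius $2D_*$ around $m_i$ contains all particles of stage $i$. By (S1), the components of $f_i$ centered outside this ball have total weight at most $2N^{-c}$, and we delete them. Since $K'D_*=o(L)$, the bound (5) and the second choice in (3) give errors at most $N^{-c/2}$ throughout the window. In particular (4) holds.

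Reweighting maps a difference $u$ between two centers to $S^+S^{-1}u$, and $|S^+S^{-1}u|_{S^+}\le|u|_S$. By (4), convolution then contracts this distance by a factor $(1+\alpha/2)^{-1/2}$. So at stages $k-1$ and $k$, all centers are within $L^{-2}$ of one another. If $j=0$ and $k<K'$, we use the window $[0,k]$, for which there is only one center.

Follow one undeleted component $\mathcal N(z_l,S_l)$ through the window. For $l=k-1,k$, the measure $\mu_l$ is $(L^{-3/2},2\ell_N)$-close to it, for three reasons:

- All particles lie within $S_l$-distance $2D_*$ of $z_l$, and on this ball the test functions are bounded by $N^{o(1)}$.
- The Gaussian tails outside the ball contribute at most $N^{-c}$.
- Moving the centers to $z_l$ costs at most $L^{-2}e^{C\ell_N^2}$.

By Lemma 1 at stage $k-1$, the pair $(m_k,P_k^{-1})$ agrees with $(z_k,S_k)$ up to $O(L^{-3/2})$ in standardized units. For $k=0$ they are equal. Hence stage $k$ is Gaussian. Finally, $O(KL)+K'\le L^2$. ∎

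### 3.3 Drift conditions

Let $Z_k=m_k^TP_km_k$. Define a *clock* by
$$s_0=\|P_0\|,\qquad s_{k+1}=\max(s_k+a_k,\|P_{k+1}\|).$$
It satisfies $s_k\ge n_k$ and $s_k\ge\|P_k\|\ge q_k$. For a large constant $A$, set
$$V_k=(A+Z_k)^2\,\frac{s_k}{q_k}\ge1,\qquad U_k=s_kV_k,\qquad W_k=\frac{V_k}{\sqrt{s_k}} .$$
When $V_k$ is of order one, the filter has width $s_k^{-1/2}$ in every direction, and the true value lies within a few standard deviations of its mean. Call a stage *sound* if it is regular and $W_k\le1$.

**Lemma 2.** *One can choose $A$ so that the following holds for every Gaussian stage with $W_k\le1$. Let $\mathbb E_k$ be the expectation given $\mathcal F_k^+$, restricted to the event that the stage is regular. Then*
$$\begin{aligned}\mathbb E_kW_{k+1}&\le(1-\alpha/2)W_k,\\ \mathbb E_kU_{k+1}&\le(1-\alpha/2)U_k+C\,\mathbb E[a_k\mid\mathcal F_k^+],\\ \mathbb E_kV_{k+1}&\le(1-\alpha/2)V_k+C.\end{aligned}$$
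*Moreover $a_k\le Cq_k$, and $s_{k+1}=s_k+a_k$ if the stage is regular.*

*Proof.* We drop the index $k$ and condition on $\mathcal F_k^+$. Since $W\le1$, we have $q\ge\sqrt s\ge1$ and $|m|\le1$. By (G1), $\sigma:=a/q\le C$.

Let $b$ be the sum of the observations of the stage, $v=b-am$, and $\chi=1+|v|_P+|b|/\sqrt q$. By (G1), (G2) and Doob's inequality, all moments of $\chi$ are bounded. Wald's identities give $\mathbb Eb=0$ and $\mathbb E|b|^2=d\,\mathbb Ea$. At the end of the stage,
$$c\le\tau\le\sigma(1+\sqrt Z)+|b|/\sqrt q .$$
Taking expectations yields
$$\mathbb E\sigma\ge c/(1+\sqrt Z).\tag{8}$$

*The exact update.* The value of $Z$ for $\mathcal N^+$ is
$$Z^+=Z+2m\cdot b-a|m|^2+v^T(P+aI)^{-1}v.\tag{9}$$
Since $2m\cdot b-a|m|^2=m\cdot b+m\cdot v$, we get
$$|Z^+-Z|\le(1+\sqrt Z)\chi^2,\qquad\mathbb E(Z^+-Z)\le C-|m|^2\,\mathbb Ea .$$
The exact update multiplies $W$ (for $\theta=1/2$) and $U$ (for $\theta=2$) by
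$$Q=F\Big(\frac{A+Z^+}{A+Z}\Big)^2,\qquad F=\frac{(1+a/s)^\theta}{1+\sigma}.$$
We have $|F-1|\le C\sigma$. Expanding the square and using Cauchy–Schwarz,
$$\mathbb EQ\le\mathbb EF-\frac{2|m|^2\mathbb Ea}{A+Z}+\frac C{A+Z}+C\sqrt{\frac{\mathbb E\sigma}{A+Z}} .$$
By (8), the last two terms are at most $CA^{-1/4}\,\mathbb E\sigma$.

If $\theta=1/2$, or if $\theta=2$ and $s/q$ exceeds a suitable constant $C_1$ independent of $A$, then $F\le1-c\sigma$. If $\theta=2$, $s/q\le C_1$ and $Z\ge3A$, then $F\le1+a/s$ and $|m|^2\ge Z/s$. The first two terms are then at most $1-\mathbb E\sigma/(2C_1)$. Fixing $A$ large, we conclude that
$$\mathbb EQ\le1-c/(1+\sqrt Z),\tag{10}$$
except when $\theta=2$, $s/q\le C_1$ and $Z\le3A$. In that case $U\le Cs\le C\,\mathbb Ea$ by (8), and $\mathbb EQ\le C$.

*The inflation.* If the stage is regular, Lemma 1 gives
$$P_{k+1}=(1+O(1/L))\frac{P+aI}{1+\alpha},\qquad A+Z_{k+1}\le(1+C/L)\Big(A+\frac{Z^+}{1+\alpha}\Big).$$
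As $1/L=o(\alpha)$, it follows that $s_{k+1}=s+a$. The true multiplier is thus at most $Q$ times
$$(1+C/L)(1+\alpha)\Big(\frac{A+Z^+/(1+\alpha)}{A+Z^+}\Big)^2 .$$
This factor is always at most $1+2\alpha$. It is at most $1-\alpha/2$ if $Z^+\ge9A$.

On a regular stage, (9) gives $Z^+\ge Z-C\sqrt Z$. So the second bound applies whenever $Z$ exceeds a constant. For smaller $Z$, (10) absorbs the factor $1+2\alpha$. This proves the inequalities for $W$ and $U$. The one for $V$ follows from $V_{k+1}\le U_{k+1}/s$ and $a\le Cs$. ∎

Since $s\ge W^{-2}$, the inequality for $W$ and Markov's inequality give the following consequence.

**(G4)** Suppose that $\log V_k\le L^8$. Outside an event of conditional probability $o(1)$, if the next $L^{15}$ stages are sound and Gaussian, then they multiply the clock by at least $e^{L^{14}}$.

For the other stages we have only a crude estimate, proved in Appendix B. Let $r_k=\max_i|X_k^i|$. Whenever $s_k\ge1$, there is a random variable $\xi_k\ge1$, determined by the end of stage $k$, such that
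$$\mathbb E[\xi_k^\kappa\mid\mathcal F_k]\le e^{C\kappa L}\quad\text{for }0<\kappa\le\kappa_0(d),\tag{11}$$
$$s_k+a_k\le\xi_ks_k,\qquad(s_k+a_k)r_k^2\le\xi_kV_k .\tag{12}$$
If the stage is regular, we also have $V_{k+1}\le\xi_kV_k$ and $s_{k+1}\le\xi_ks_k$.

Let $V_*=(4L^2)^{L^6}$. Start from a stopping stage $j$ with $s_j\ge1$ and $V_j\le V_*$, and group the following stages into blocks of $L^5$. A *cycle* runs until the first block boundary at which $V\le V_*$ and the clock has at least doubled. It is cut short after the first unsound stage, if there is one. Its *cost* is
$$\Xi=\log V_*+\sum_{k\in\text{cycle}}\log\xi_k .$$
Every stage $k$ of the cycle satisfies
$$V_k\le e^\Xi,\qquad s_k+a_k\le e^\Xi s_j,\qquad(s_k+a_k)r_k^2\le e^\Xi ,\tag{13}$$
and the next cycle, if any, starts with a clock at most $e^\Xi s_j$.

**Lemma 3.** *For all $x\ge L^{10}$, we have $\mathbb P(\Xi\ge x\mid\mathcal F_j)\le e^{-x/L^9}$.*

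*Proof.* Let $\kappa=L^{-6}$. Consider one block, starting from values $V,W$ and ending with $V',W'$. Restrict all expectations to the event that its stages are sound.

By Proposition 1, the stages after the first $L^2$ are all Gaussian except with probability $N^{-1/2}$. By (11) and Cauchy–Schwarz, this exception contributes at most $CN^{-1/4}V^\kappa$ to $\mathbb EV'^\kappa$. The first $L^2$ stages multiply $\mathbb EV^\kappa$ by at most $e^{C\kappa L^3}$. For the remaining ones, we iterate Lemma 2 and apply Jensen's inequality. This gives a factor $e^{-\alpha/(3L)}$ and an additive term $(C/\alpha)^\kappa\le2$. The same argument applies to $W$. Hence
$$\mathbb EV'^\kappa\le(1-L^{-2})V^\kappa+2,\qquad\mathbb EW'^\kappa\le(1-L^{-2})W^\kappa .$$

Suppose that the cycle lasts more than $2i$ blocks. One possibility is that the clock has not doubled after $i$ blocks, in which case $W\ge(2s_j)^{-1/2}$ at that point. This has probability at most $8L^2(1-L^{-2})^i$. Otherwise $V>V_*$ at all boundaries from $i$ to $2i$. Above $V_*$, the first inequality contracts $V^\kappa$ by $1-L^{-2}/2$, so this has probability at most $6L^2(1-L^{-2}/2)^i$.

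By (11), the sum of $\log\xi_k$ over $2i$ blocks exceeds $x/2$ with probability at most $\exp(-\kappa_0x/2+CiL^6)$. Take $i=\lfloor cx/L^6\rfloor$ and use $\log V_*\le L^7$. The total probability is at most $CL^2e^{-cx/L^8}$, which proves the lemma. ∎

### 3.4 Accuracy at all times

**Theorem 1.** *Fix $d$, $\rho$, $R$, the Gaussian prior, $x_\star$ and $\epsilon>0$. Let $\alpha_-(N)=(\log\log N)^{-1/2}$. If $d=1$, one may instead take $\alpha_-(N)=(\log N)^{-\gamma}$ for any fixed $\gamma\in(0,1/6)$. There exist $\alpha_0>0$ and $N_0$ such that the following holds whenever $N\ge N_0$ and $\alpha_-(N)\le\alpha\le\alpha_0$.*

*(i) The filter is uniformly accurate:*
$$\sup_{n\ge1}\mathbb E\|p_n^N-\pi_n\|_{\rm TV}\le\epsilon .$$

*(ii) There is an event $E$ of probability at least $1-\epsilon$ such that the sequence $(\sqrt n\,\mathrm{RMSE}_n1_E)_{n\ge1}$ is tight. Almost surely on $E$, we also have $\mathrm{RMSE}_n=O(n^{-1/2}(\log n)^{C_N})$ for a constant $C_N$.*

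*Proof.* It is enough to prove the statements, with $O(\epsilon)$ in place of $\epsilon$, along any sequence $N\to\infty$, $\alpha\to0$ satisfying (1).

*Step 1: the first stages.* Let $\bar n$ be a large constant, and let $k_0\le\bar n$ be the first stage with $n_k\ge\bar n$. Outside an event of probability $\epsilon$, the first $C\bar n$ observations are bounded by a constant.

We argue by induction on $k<k_0$. Stage $k$ is Gaussian by Proposition 1, and $\mathcal N_k$ is within $o(1)$ of $\pi_{n_k}$ by (G3). By (G1) the stage ends before time $C\bar n$, and by (G2) it is $\rho_1$-regular for some $\rho_1>0$ independent of $N$.

Hence $\bar n\le n_{k_0}\le C\bar n$, the ratio $s_{k_0}/q_{k_0}$ is at most $2$, and
$$Z_{k_0}\le1+2\max_{n\le C\bar n}|P_0m_0+Y_n|^2/\bar n .$$
So $V_{k_0}\le B$ outside an event of probability $O(\epsilon)$, where $B$ depends on $\epsilon$ but not on $\bar n$. Take $\bar n$ so large that $B/\sqrt{\bar n}\le\epsilon$ and that, with probability at least $1-\epsilon$,
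$$|y_n|\le n^{1/8}\quad\text{for all }n>\bar n.\tag{14}$$

*Step 2: all later stages are sound.* Consider the $L^{16}$ stages starting at $k_0$, up to the first unsound one. By Proposition 1, they are Gaussian with probability $1-o(1)$. By Lemma 2 and the maximal inequality, $W$ stays below $1$ except with probability $\epsilon$.

When $W_k\le1$, any time $n$ in stage $k$ satisfies $q_k\ge\sqrt{s_k}\ge c\sqrt n$. By (14), the change in (G2) is then at most $C\bar n^{-1/8}$, so the stage is regular. Thus all these $L^{16}$ stages are sound and Gaussian, outside an event of probability $O(\epsilon)$. By (G4), they bring the clock above $e^{L^{14}}$.

Now divide the stages from $k_0$ onwards into successive cycles, and write $\hat s$ for the clock at the start of a cycle. At most two cycles have $\log\hat s$ in a given unit interval, so Lemma 3 allows union bounds over cycles. With probability $1-o(1)$, every cycle satisfies
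$$\Xi\le L^{11}\ \text{ if }\log\hat s<L^{11},\qquad\Xi\le\tfrac14\log\hat s\ \text{ otherwise}.$$
Cycles of the first kind lie within the initial run of $L^{16}$ stages. In those of the second kind, (13) gives $W_k\le1$ and $r_k^2\le n^{-3/4}$ at every time $n$ of stage $k$. By (14), one observation then changes differences of log-weights by at most $3n^{-1/4}$, so the stage is regular.

We have obtained an event $E$, of probability $1-O(\epsilon)$, on which all stages from $k_0$ onwards are sound.

*Step 3: the rate.* Keep $N$ fixed and work on $E$. During stage $k$ we have $\mathrm{RMSE}_n^2\le2r_k^2$. By (13), the cycle containing time $n$ satisfies
$$n\le e^\Xi\hat s,\qquad\mathrm{RMSE}_n^2\le2e^\Xi/\max(n,\hat s).$$
If $n\,\mathrm{RMSE}_n^2\ge2e^x$ with $x\geq0$, this cycle therefore has $\Xi\ge\max(x,|\log(\hat s/n)|)$. By Lemma 3, the probability that such a cycle exists tends to zero as $x\to\infty$, uniformly in $n$. This proves tightness.

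By Borel–Cantelli, the $i$-th cycle eventually has $\Xi\le2L^9\log i$, while its clock is at least $2^{i-1}$. This gives the almost sure bound with $C_N=L^9$.

*Step 4: total variation.* Let $\delta>0$ be a small constant, and put $t=\delta n$. For bounded $n$, statement (i) follows from (G3) applied from stage $0$. We may therefore assume that $t\ge\|P_0\|+|P_0m_0|^2$ and that $t\ge U_{k_0}$ on the event of Step 1.

We first find a stopping stage $k_1$ such that, outside an event of probability $O(\epsilon)$,
$$U_{k_1}\le t,\qquad s_{k_1}\ge te^{-L^{13}},\qquad\log V_{k_1}\le L^8,$$
and the next $L^{16}$ stages are sound and Gaussian. If $\log t\le L^{13}$, take $k_1=k_0$. Otherwise, let $j$ start the first cycle with $\log\hat s\ge\log t-L^{12}$. By Lemma 3 and a union bound, $\log s_j\le\log t-L^{12}+L^{11}$ with probability $1-o(1)$. Take $k_1=j+L^2$. By (11), the intervening stages increase $\log s$ and $\log V$ by at most $L^4$, with probability $1-o(1)$. Proposition 1 supplies the Gaussian stages.

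Let $k_2$ be the first stage from $k_1$ onwards with $s\ge t$. By (G4), it occurs within $L^{15}$ stages with probability $1-o(1)$. By Lemma 2, we then have $s_{k_2}\le Ct$. Sum the inequality for $U$ from $k_1$ to $k_2$, killing the process at the first stage which is unsound or not Gaussian. The lengths of the stages involved add up to at most $Ct$, so the killed $U_{k_2}$ has expectation at most $Ct$. Hence $V_{k_2}\le C/\epsilon$ outside an event of probability $O(\epsilon)$. It follows that
$$n_{k_2}\le C\delta n,\qquad c\epsilon\delta n\le q_{k_2}\le\|P_{k_2}\|\le C\delta n,\qquad|P_{k_2}m_{k_2}|\le C_\epsilon\sqrt{\delta n}.\tag{15}$$

Next we show that a bounded number of stages separate $n_{k_2}$ from $n$. Outside an event of probability $\epsilon$, we have $\max_{i\le n}|Y_i|\le C_\epsilon\sqrt n$. Fix $J$, and consider those of the next $J$ stages which end before time $n$. By (G3) and (15), they have $q\ge n/B'$ and $|m|\le B'/\sqrt n$, where $B'$ depends only on $\epsilon$ and $\delta$. By (G1), each of them satisfies
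$$a/n+|b|/\sqrt n\ge c_{\epsilon,\delta}.$$
By Brownian scaling and continuity, there is $h>0$, independent of $n$ and $N$, such that with probability at least $1-\epsilon$ no interval in $[0,n]$ of length at most $hn$ satisfies this inequality. Taking $J>1+1/h$, time $n$ is reached within $J$ stages.

By (G3), $p_n^N$ is therefore within $o(1)$ of the Bayes update of $\mathcal N_{k_2}$. It remains to compare this update with $\pi_n$:

| | Precision | Precision times mean |
|---|---|---|
| Update of $\mathcal N_{k_2}$ | $P_{k_2}+(n-n_{k_2})I$ | $P_{k_2}m_{k_2}+Y_n-Y_{n_{k_2}}$ |
| $\pi_n$ | $P_0+nI$ | $P_0m_0+Y_n$ |

By (15), the precisions differ by at most $C\delta n$. By (15) and Doob's inequality, the two vectors differ by at most $C_\epsilon\sqrt{\delta n}$ outside an event of probability $\epsilon$. Since $|Y_n|\le C_\epsilon\sqrt n$, the total variation distance is at most $C_\epsilon\sqrt\delta$. Choosing $\delta$ small completes the proof. ∎

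### 3.5 Collapse at small bandwidth

We now take $d=1$ and drop assumption (1). The mechanism of failure is a race. When the true value lies well outside the cloud, selection pushes the bulk towards the leading particle, and a small jitter cannot move that particle ahead fast enough.

To measure the lag of the bulk, let $\psi(e^{-v})=v/(1+v)$ for $v\ge0$, let $\psi(0)=0$, and set
$$g(\mu)=\int\psi\big(\mu(x,\infty)\big)\,dx .$$
This quantity lies between $0$ and the diameter of the support. It is the difference between the rightmost point and a weighted average of quantiles. Moving every point by at most $e$ therefore changes it by at most $2e$.

Let $w_k$ be the diameter of the particles. For a small constant $\theta$, put
$$\Psi_k=g(\mu_k)+\theta w_k/L .$$

**Lemma 4.** *There are $c_0>0$ and $N_0$, depending only on $\rho$, with the following property. For $N\ge N_0$ and $\alpha\le c_0/L$, there is $\eta\in(0,1/10)$ such that, if for some $r>0$ the particles lie in $[-2r,-r]$ and $w_k\le\eta\min(r,1/r)$, then*
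$$\mathbb E[\Psi_{k+1}\mid\mathcal F_k^+]\le(1-c/L)\Psi_k .$$

*Proof.* We drop the index $k$ and count observations from the start of the stage. Let $c_1$ be small and $t_0=c_1/(rw)$. For $\eta$ small, Gaussian tail bounds show that the following hold with probability at least $1-1/N$:
$$|Y_t|\le\frac{c_1}w\ \ (t\le t_0),\qquad|Y_t|\le\frac{tr}2\ \ (t\ge t_0),\qquad|y_t|\le\frac{c_1}w\ \ \Big(t\le\frac{L^3}{rw}\Big).$$
The exceptional event contributes at most $Cw/N\le CL\Psi/N$, which is negligible.

On the good event, log-weights differ by at most $3c_1$ up to time $t_0$, so $a>t_0$. Consequently the slope of $\log G$ on the cloud lies in $[\lambda,5\lambda]$, where $\lambda=ar/2$. If $a\le L^3/(rw)$, the stage is also regular. We now condition on $G$.

*Selection.* Since $\mu(G)=1$ and $\mu(G^2)>1/\rho$,
$$1/\rho-1\le\mu\big(G(G-1)_+\big)\le\int_0^\infty2e^{2z}\mu(G>e^z)\,dz .$$
Hence there is $z\ge c$ with $\mu(G>e^z)\ge ce^{-3z}$. The points where $z/2\le\log G\le z$ form an interval of length at least $z/(10\lambda)$ inside the cloud. On this interval,
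$$\mu(x,\infty)\ge ce^{-3z},\qquad\nu(x,\infty)\ge e^{z/2}\mu(x,\infty),$$
so the integrand of $g$ drops by at least $(z/2)/(3z+C)^2$. It increases nowhere, because $G$ is increasing. Thus
$$g(\nu)\le g(\mu)-c/\lambda .$$

*Choice of parents.* Let $\hat\mu$ be the empirical measure of the $N$ parents. Put $p=\nu(x,\infty)=e^{-v}$ and $\hat p=\hat\mu(x,\infty)$. The inequality $\psi(\hat p)>\psi(p)$ requires $0<\hat p<p$, and hence $v<L$. Chebyshev's and Chernoff's bounds for the binomial law give
$$\mathbb E\big(\psi(\hat p)-\psi(p)\big)_+\le\frac{\mathbb E[\log(p/\hat p);\,0<\hat p<p]}{(1+v)^2}\le\frac{Ce^{(v-L)/2}}{(1+v)^2}\le\frac C{L^2}.$$
Let $u$ be the rightmost particle. We use this bound for $x\ge u-3L/\lambda$. Further to the left, the probability that some parent lies below $x$ is at most $NG(x)\le N^2e^{-\lambda(u-x)}$. Integrating,
$$\mathbb Eg(\hat\mu)\le g(\nu)+\frac C{L\lambda},\qquad\mathbb E\operatorname{diam}(\hat\mu)\le\frac{4L}\lambda .$$

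*Jitter.* The largest jitter has expectation at most $C\sqrt{\alpha L\,\Sigma_k}$, and $\lambda^2\Sigma_k\le\nu((\log G)^2)$. Since $\nu(1/G)=1$ and $G\le N$, the last quantity is at most $CL^2$. On a regular stage it is at most $\nu(G+1/G)\le C$.

Take $c_0$ and $\theta$ small and $N$ large. The three estimates give $\mathbb E\Psi_{k+1}\le C_2L/\lambda$ for a constant $C_2$. On a regular stage they also give $\mathbb E\Psi_{k+1}\le g(\mu)-c/\lambda$.

If $\lambda\ge2C_2L/\Psi$, the first bound is at most $\Psi/2$. Otherwise $a\le CL^2/(rw)$, so the stage is regular and the second bound is at most $(1-c/L)\Psi$. ∎

**Theorem 2.** *Let $d=1$. There are $c_0>0$ and $N_0$, depending only on $\rho$, such that the following holds for $N\ge N_0$ and $0<\alpha\le c_0/\log N$. For every Gaussian prior and every $x_\star$, almost surely, all the particles converge to a single point $x_\infty\ne x_\star$. In particular,*
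$$\mathrm{RMSE}_n\to|x_\infty-x_\star|>0,\qquad\|p_n^N-\pi_n\|_{\rm TV}\to1 .$$

*Proof.* Call a configuration a *trap* if, up to reflection, it lies in $[-1.6r,-1.4r]$ for some $r>0$ and has diameter $w\le\eta'\min(r,1/r)$.

Start from a trap at stage $j$, and stop when the hypothesis of Lemma 4 fails. Until then, $\mathbb Ew_k\le CL(1-c/L)^{k-j}w_j$. The largest jitter applied at the end of stage $k$ has conditional expectation at most $Cw_k$. The sum of all diameters and largest jitters therefore has expectation at most $CL^2w_j$. For $\eta'$ small, this sum is below $\eta\min(r,1/r)$ with probability at least $1/2$. In that case the hypothesis never fails, and the particles converge to a point of $[-2r,-r]$.

We now show that a trap is reached within two stages from any state, with probability bounded below in terms of $N$ and $\eta'$. Let $z$ be the center of the heaviest component of $f_k$, and assume $z\le0$ by symmetry. Put $h=\sqrt{H_k}$ and $\Theta=h(h+|z|)$. With probability at least $N^{-N}$, all particles are drawn from this component. Let $B$ be a large constant depending on $N$.

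If $\Theta\le B$, require all particles to fall within $\epsilon h$ of $z-h$. For $\epsilon$ small in terms of $B$ and $\eta'$, this is a trap with $1.5r=|z|+h$.

If $\Theta>B$, require the first particle to fall in $[z-h,z]$, the others to fall in $[z-3h,z-2h]$, and the next observation to be positive. The first log-weight then exceeds all others by at least $\Theta$, so the stage ends at once. The new kernel variance is at most $9Ne^{-\Theta}h^2$. The new value of $\Theta$ is thus at most $CNe^{-\Theta/2}\Theta\le B$, and we are in the previous case.

The conditional probability, given $\mathcal F_k$, of converging to a wrong point is therefore bounded below by a positive constant independent of $k$. By Lévy's zero–one law, this event has probability one. ∎

## 4 Conclusions

In the stationary linear Gaussian model, resampling according to the ESS does allow a fixed number of particles to follow the posterior over an unlimited horizon, provided that the bandwidth is small but not too small. In dimension one, every bandwidth factor which decays like a power of $N$ leads almost surely to a wrong answer once $N$ is large.

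These results have limits. They are asymptotic, and the values of $N_0$ in the proofs are far beyond practical sizes. Theorem 2 gives no useful bound on the time of collapse, which may be extremely long when the prior is well placed. It is therefore compatible with the simulations of [1], which also select parents by the systematic algorithm rather than independently. We have not treated non-linear models, nor collapse in dimension $d\ge2$.

Nor have we located the transition exactly. A cloud far from the true value resembles a fitness wave, whose speed is predicted to be $D^{2/3}(24\log N)^{1/3}$ for a diffusion constant $D$ [7, 17]. Per stage and in units of log-weight, the ESS rule imposes a speed $\log(1/\rho)$, and the kernel gives $D=\alpha\log(1/\rho)/2$. Equating the two speeds suggests a threshold at
$$\alpha\approx\Big(\frac{\log(1/\rho)}{6\log N}\Big)^{1/2}.$$
This heuristic value lies between our two bounds. We leave it as a conjecture.

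## References

1. Carmier, P., Kyrgyzov, O., Cournède, P.-H.: A critical analysis of resampling strategies for the regularized particle filter. arXiv:1705.04219 (2017)
2. Chen, Y., Gerber, M., Andrieu, C., Douc, R.: Self-organizing state-space models with artificial dynamics. arXiv:2409.08928 (2024)
3. Chopin, N.: A sequential particle filter method for static models. Biometrika 89, 539–552 (2002)
4. Crisan, D., Míguez, J.: Uniform convergence over time of a nested particle filtering scheme for recursive parameter estimation in state-space Markov models. arXiv:1603.09005 (2016)
5. Del Moral, P., Gerber, M.: A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587 (2026)
6. Gerber, M., Heine, K.: Perturbed Bayesian inference for online parameter estimation. arXiv:1809.11108 (2018)
7. Hallatschek, O.: The noisy edge of traveling waves. Proc. Natl. Acad. Sci. USA 108 (2011)
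8. Kantas, N., Doucet, A., Singh, S.S., Maciejowski, J., Chopin, N.: On particle methods for parameter estimation in state-space models. Statist. Sci. 30, 328–351 (2015)
9. Lee, J., Choi, J., Kim, D., Chae, M.: Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification. arXiv:2604.27442 (2026)
10. Le Gland, F., Musso, C., Oudjane, N.: An analysis of regularized interacting particle methods for nonlinear filtering. In: Proc. 3rd IEEE European Workshop on Computer-Intensive Methods in Control and Signal Processing, 167–174 (1998)
11. Le Gland, F., Oudjane, N.: Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. Ann. Appl. Probab. 14 (2004)
12. Liu, J., West, M.: Combined parameter and state estimation in simulation-based filtering. In: Sequential Monte Carlo Methods in Practice. Springer (2001)
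13. Musso, C., Oudjane, N., Le Gland, F.: Improving regularised particle filters. In: Sequential Monte Carlo Methods in Practice. Springer (2001)
14. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34 (1973)
15. Stute, W.: Convergence rates for the isotrope discrepancy. Ann. Probab. 5 (1977)
16. Touré, C., Auger, A., Hansen, N.: Global linear convergence of evolution strategies with recombination on scaling-invariant functions. arXiv:2107.08847 (2021)
17. Tsimring, L.S., Levine, H., Kessler, D.A.: RNA virus evolution via a fitness-space model. Phys. Rev. Lett. 76 (1996)
18. West, M.: Approximating posterior distributions by mixtures. J. Roy. Stat. Soc. B 55, 409–422 (1993)

## Appendix A Sampling and reweighting

In this appendix, $\alpha\ge1/L$ and $N$ is large.

**Lemma 5.** *Given $\mathcal F_k$, the following hold with probability at least $1-C/N$.*

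*(S1) $\|\mu_k-f_k\|_c\le N^{-c}$. The same bound holds between a sub-mixture of $f_k$, chosen in advance, and the part of $\mu_k$ drawn from it.*

*(S2) Every jitter has $H_k$-norm at most $4\sqrt L$.*

*(S3) If $k\ge1$, every parent satisfies $G_{k-1}\ge N^{-2}$.*

*(S4) $D_k\le N^2$.*

*Proof.* Statements (S2), (S3) and (S4) follow from union bounds. They use, respectively, Gaussian tails, the bound $\nu_{k-1}(G_{k-1}<N^{-2})\le N^{-2}$, and Chebyshev's inequality.

For (S1) we use the classical grid argument for convex sets (see [15]). Choose coordinates in which $H_k=I$ and $m_k=0$, so that $f_k\le1$. Let $r$ be the integer part of $N^{1/(4d(d+1))}$. The mass of $f_k$ outside $[-r,r]^d$ is $O(1/(\alpha r^2))$.

Divide this box into $O(N^{1/4})$ cubes of side $r^{-d}$, and treat its exterior as one more cell. The boundary of a convex set cuts $O(r^{(d+1)(d-1)})$ cubes, whose total mass is $O(1/r)$. The sum of $|\mu_k-f_k|$ over the cells has expectation $O(N^{-3/8})$. By the bounded differences inequality, it is at most $N^{-1/4}$ except with probability $e^{-c\sqrt N}$. The proof for a sub-mixture is identical. ∎

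**Lemma 6.** *Let $\mu$ be a finite measure, and let $\Gamma$ be a finite Gaussian mixture of mass at most $2$. Suppose that $\|\mu-\Gamma\|_c\le\delta$, where $\delta\ge1/N$. Let $G>0$ be log-concave and let $1\le M\le N$. One can delete components of $\Gamma$ to obtain a mixture $\Gamma^\circ$ such that*
$$\|G\mu-G\Gamma^\circ\|_c\le CL\big(M\delta+\mu(G1_{G\ge M})\big).$$

*Proof.* Multiply one component by $G$. Let $u_1,u_2,u_3$ be the masses which the result gives to
$$\{1/N\le G<M\},\qquad\{M\le G<2M\},\qquad\{G\ge2M\}.$$
By Prékopa's theorem [14], marginals of log-concave functions are log-concave. So the mass of $\{\log G\ge t\}$ is a log-concave function of $t$. Since $\log(MN)\le3L\log2$, we get, when $u_3>0$,
$$1+\frac{u_1}{u_2+u_3}\le\Big(1+\frac{u_2}{u_3}\Big)^{3L}.$$
Hence $u_3>3Lu_2$ implies $u_1\le12Lu_2$. Delete the components with $u_3>3Lu_2$.

Put $\tilde G=\min(G,2M)$ and $\beta=2M\delta+\mu(G1_{G\ge M})$. The functions $\tilde G$ and $\tilde G1_{G\ge M}$ are log-concave. Therefore
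$$\|G\mu-\tilde G\Gamma\|_c\le\beta,\qquad\sum u_2\le\Gamma(\tilde G1_{G\ge M})\le\beta .$$
The deleted components have total $\tilde G$-mass at most $2/N+12L\beta+\beta$. On the remaining ones, replacing $\tilde G$ by $G$ adds a mass of at most $\sum u_3\le3L\beta$. ∎

**Lemma 7.** *If stage $k$ is $\rho_1$-regular and satisfies (S1), then for all $x$,*
$$\log G_k(x)\le C\big(\alpha^{-1/2}+|x-m_k|_{H_k}\big).$$

*Proof.* By (2) and (S1), we have $|\log G_k|\le C$ on a set of $f_k$-measure at least $\rho_1/10$. The components which give this set a measure of at least $\rho_1/20$ have total weight at least $\rho_1/20$. By Chebyshev's inequality, one of them has a center $z$ with $|z-m_k|_{H_k}\le C\alpha^{-1/2}$. As in Lemma 1, the value and the gradient of $\log G_k$ at $z$ are bounded in $H_k$-units. Concavity gives the result. ∎

## Appendix B Bounds for an arbitrary stage

We prove (11), (12) and the accompanying bounds for regular stages. We condition on $\mathcal F_k$ and drop the index $k$.

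Let $\tilde D=1+\max_i|X^i-m|_{P^{-1}}$, so that $\mathbb E\tilde D^2\le CN$. Let $\omega$ be the smallest $H$-distance from a particle to the affine hull of at most $d$ others. In $H$-units, every one-dimensional projection of $f$ has density at most $1$. Hence $\mathbb P(\omega\le t)\le CN^{d+1}t$.

*Length of the stage.* If the stage has not ended after $t$ observations, then by (2) at least $\rho N/4\ge2$ particles have weight at least $1/(2N)$. Some pair of log-weights then differs by at most $\log(2N)$. Given the particles, each such difference is Gaussian, with variance
$$t|X^i-X^j|^2\ge t\omega^2\alpha/(2s).$$
Therefore
$$\mathbb P(a>t\mid\mathcal F_k^+)\le CN^2L\,\omega^{-1}\sqrt{s/(\alpha t)} .$$
In particular, the stage is almost surely finite for every $\alpha>0$.

Assume now that $\alpha\ge1/L$ and $s\ge1$. For a large constant $C_3$, set
$$\xi=\big(N\tilde D(1+1/\omega)(1+a/s)\big)^{C_3}.$$
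The bounds above and Hölder's inequality give $\mathbb E\xi^{\kappa_0}\le N^C$ for some $\kappa_0>0$. Jensen's inequality then gives (11). Since $r_k^2\le2(Z+\tilde D^2)/q$, we also obtain (12).

*Change of state.* We always have $\Sigma_k\preceq\tilde D^2P^{-1}$ and $|m_{k+1}-m|_{P^{-1}}\le\tilde D$. If the stage is regular, then by (2) at least $d+1$ particles have final weight at least $1/(2N)$.

In $H$-units, the matrix of edges of their simplex has determinant at least $\omega^d$ in absolute value, and norm at most $C\tilde D\alpha^{-1/2}$. Its smallest singular value is thus at least $c\,\omega^d(\sqrt\alpha/\tilde D)^{d-1}$. Consequently
$$\Sigma_k\succeq cN^{-2}\omega^{2d}(\alpha/\tilde D^2)^{d-1}H .$$
So $P_{k+1}$ and $P$ are comparable in both directions, up to a fixed power of $N\tilde D(1+1/\omega)$, and $A+Z_{k+1}$ is at most such a power times $A+Z$. For $C_3$ large, this yields $V_{k+1}\le\xi V_k$ and $s_{k+1}\le\xi s_k$. ∎
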